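# A short proof of sign consistency for the two-step estimator of Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Zhu estimate a sparse concentration matrix by nodewise LASSO screening followed by a weighted graphical LASSO. Their main theorem asserts sign consistency. As printed it is false, and we give a counterexample with one edge. We prove it for the tuning parameter that their appendix actually uses, with the same signal-strength condition and the same probability. The sample-size condition is no stronger than theirs, up to an absolute constant. The likelihood step is handled by minimizing over a polytope and testing optimality against one point, with no fixed-point theorem. The original proof takes bounds on the adaptive weights for granted. We prove such bounds when the screening constant exceeds $8/(3\alpha)$, where $\alpha$ is the incoherence parameter; otherwise they remain a hypothesis.

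**Keywords** adaptive weights, graphical LASSO, irrepresentable condition, sign consistency

**MSC(2020)** 62H22, 62J07

## 1 Introduction

The graph of a Gaussian vector is the zero pattern of its concentration matrix. An estimator is sign consistent if, with high probability, it reproduces this pattern and the signs of the nonzero entries.

Proofs of sign consistency follow two main lines. The first concerns regression. Meinshausen and Bühlmann [7] and Wainwright [11] solve the LASSO on the true support and then check the remaining optimality conditions, using an irrepresentable condition on the covariance matrix $\Sigma$. Zou [14] introduced adaptive weights, and Zhou et al. [13] analyzed them for nodewise regressions. The second line concerns likelihood. Ravikumar et al. [9] apply the same witness construction to the graphical LASSO, under an irrepresentable condition on $\Sigma\otimes\Sigma$, and locate the witness by Brouwer's theorem. Loh and Wainwright [5] extend the construction to nonconvex penalties. Graczyk et al. [2] correct a step in [9], sharpen its bounds and treat atomic norms.

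Yang and Zhu [12] combine the two lines. The proof of their main result, [12, Theorem 3.2], uses six lemmas. These draw on the existence, remainder and fixed-point lemmas of [9], the restricted eigenvalue theorem of [8], and outside results on maximum likelihood estimates.

We give a direct proof of a corrected statement. It rests on two observations.

- The Newton map in [9] moves in a descent direction. If it preserves a compact convex set, it must therefore fix the minimizer over that set. Existence, the error bound and dual feasibility then come from one computation (Lemma A.3).
- For a correlation matrix, the irrepresentable condition on $\Sigma\otimes\Sigma$ implies the nodewise one, as a rank-one test matrix shows (Lemma A.1). With a large enough screening constant the first step is thus exact, and Lemma A.3 also controls the weights.

We have not found either observation in earlier work. The two irrepresentable conditions are compared on examples in [4, 6, 9], and the preprint of [9] leaves open whether one dominates the other. The witness strategy comes from [7, 9, 11], and our screening proof uses the standard cone argument of [1] with an entrywise perturbation bound as in [13]. In view of [2], we claim no priority for improving the constants of [9]. Apart from basic convexity, we quote only normal and chi-square tail bounds.

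Section 2 recalls the estimator, Section 3 states the results, and Section 4 gives the counterexample. Section 5 concludes, and Appendix A contains the proofs.

## 2 The two-step method

Let $X=(X_1,\dots,X_p)\sim\mathcal N_p(0,\Sigma)$, with $p\ge2$ and $\Theta=\Sigma^{-1}$. The data matrix $\mathbf X$ has $n$ independent copies of $X$ as rows and has columns $x_1,\dots,x_p$. Put $\hat\Sigma=\mathbf X^{\mathrm T}\mathbf X/n$. The variables in [12] are normalized, while its proofs treat the rows as independent Gaussian vectors. We accordingly read the normalization as $\sigma_{jj}=1$ for all $j$.

As in the appendix of [12], the set $S=\{(j,k):\theta_{jk}\ne0\}$ includes the diagonal. Let $E$ be its off-diagonal part, $q=|E|$, and $S_j=\{k:(j,k)\in E\}$. With $\beta_{jk}=-\theta_{jk}/\theta_{jj}$,
$$x_j=\sum_{k\in S_j}\beta_{jk}x_k+\epsilon_j, \tag{2.1}$$
where $\epsilon_j$ is independent of $(x_k)_{k\ne j}$ and has independent centered normal entries of variance at most 1. For a symmetric set $A$ of off-diagonal pairs, $\mathcal M_A$ denotes the positive definite matrices whose off-diagonal support lies in $A$.

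**Step 1** (Screening). For each $j$, let $(\hat\beta_{jk})_k$ minimize $\frac1{2n}\|x_j-\mathbf Xb\|_2^2+\lambda_1\|b\|_1$ subject to $b_j=0$. Put $\hat A=\{(j,k):\hat\beta_{jk}\ne0\text{ or }\hat\beta_{kj}\ne0\}$.

**Step 2** (Selection and estimation). Let $\widetilde\Theta$ be the maximum likelihood estimate in $\mathcal M_{\hat A}$, and put $w_e=1/|\widetilde\theta_e|$. The estimator is
$$\hat\Theta=\arg\min_{T\in\mathcal M_{\hat A}}\Big\{-\log\det T+\operatorname{tr}(\hat\Sigma T)+\lambda_2\sum_{e\in\hat A}w_e|T_e|\Big\}.$$
An infinite weight forces the corresponding entry to be zero.

## 3 Theoretical results

Write $|U|_\infty$ for the largest absolute entry of a vector or matrix, and $\|U\|_\infty$ for the largest absolute row sum. Fix $\tau>1$ and put
$$\Gamma=\Sigma\otimes\Sigma,\qquad K=\|(\Gamma_{SS})^{-1}\|_\infty,\qquad s=\|\Sigma\|_\infty,\qquad \delta=\sqrt{\tau\log(np)/n}.$$
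Since $\Sigma$ and $\Gamma_{SS}$ are positive definite with unit diagonal, $K,s\ge1$. Let $\theta_{\min}$ and $\beta_{\min}$ be the smallest nonzero values of $|\theta_{jk}|$ and $|\beta_{jk}|$, the latter over $j\ne k$. The conditions are as follows.

(C.1) $|S_j|\le l_0$ for all $j$, where $l_0\ge1$.

(C.2) $\kappa_1>0$ is the largest constant such that $v^{\mathrm T}\Sigma v\ge\kappa_1\|v_J\|_2^2$ whenever $|J|\le l_0$ and $\|v_{J^c}\|_1\le3\|v_J\|_1$.

(C.3) For some $\alpha\in(0,1]$, we have $\|\Gamma_{eS}(\Gamma_{SS})^{-1}\|_1\le1-\alpha$ for all $e\notin S$.

In [12], (C.2) is printed in terms of $\|\Theta^{1/2}v\|_2$. We state it for the quadratic form of $\Sigma$, which is how [12, Lemma A.3] uses it. Our (C.3) is equivalent to the one in [12]. The eigenvalue condition (C.4) of [12] is not needed.

**Theorem 3.1.** *Suppose* (C.1)–(C.3) *hold and $108Ksl_0\delta\le1$. Let $\lambda_1=K_1\sqrt{\log p/n}$ with $K_1>4$, and assume $\beta_{\min}>3\sqrt{l_0}\,\lambda_1/\kappa_1$. There is an event $\mathcal G$ with*
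$$\mathrm P(\mathcal G)\ge1-\frac1{p^{\tau-1}}-\frac1p$$
*on which $|\hat\Sigma-\Sigma|_\infty\le3\delta$ and $E\subseteq\hat A$. If also $K_1>8/(3\alpha)$, then $\hat A=E$ on $\mathcal G$.*

This sample-size condition is stronger than that of [12, Theorem 3.1], but it follows from (3.2) below. It therefore costs nothing in the main theorem.

The printed main theorem of [12] takes any $M>0$ and sets $\lambda_2=4M\delta/\alpha$. It claims sign consistency, with the probability above, whenever
$$\theta_{\min}>4K\Big(1+\frac{4M}\alpha\Big)\delta,\qquad 3\Big(1+\frac{4M}\alpha\Big)Ks^3l_0\,\delta\le1. \tag{3.1}$$
Section 4 refutes this claim. The proof in [12] works with different quantities. It postulates a bound $M_1$ for the weights on $E$ and a bound $M_2$ for $|\widetilde\theta_e|$ on $\hat A\setminus E$, and then sets $\lambda_2=4M_2\delta/\alpha$ and $M=M_1M_2$. We follow that parametrization.

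**Theorem 3.2.** *In the setting of Theorem 3.1, let $M_1,M_2>0$, $M=M_1M_2$ and $\lambda_2=4M_2\delta/\alpha$. Assume*
$$\theta_{\min}>4K\Big(1+\frac{4M}\alpha\Big)\delta,\qquad 108\Big(1+\frac{4M}\alpha\Big)Ksl_0\,\delta\le1. \tag{3.2}$$
*Then the following hold on $\mathcal G$.*

(a) *If $\widetilde\Theta$ exists and*
$$|\widetilde\theta_e|\ge\frac1{M_1}\ \text{ on }E,\qquad |\widetilde\theta_e|\le\frac13\min\Big\{M_2,\frac1{M_1}\Big\}\ \text{ on }\hat A\setminus E, \tag{3.3}$$
*then $\hat\Theta$ exists, is unique, and satisfies*
$$\operatorname{sign}(\hat\theta_{jk})=\operatorname{sign}(\theta_{jk})\quad\text{for all }j,k.$$

(b) *If $K_1>8/(3\alpha)$ and $M_1\ge16/\theta_{\min}$, then $\widetilde\Theta$ exists and satisfies* (3.3). *In this case $\hat\Theta$ has the correct signs with probability at least $1-p^{1-\tau}-p^{-1}$, with no assumption on the weights.*

Part (a) corresponds to the argument in [12], and part (b) supplies the bounds that it leaves unproved. When $\alpha\ge2/3$, every $K_1>4$ meets the requirement in (b).

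The second bound in (3.3) is tighter than the bound $M_2$ in [12], for two reasons. The factor 3 is a tail-bound constant omitted there. The term $1/M_1$ separates the weights of edges from those of non-edges; the last step of [12, Lemma A.6] also needs a restriction of this kind, although none is stated.

The constant 108 can be absorbed into $M$. If $M'=9+36M_1M_2$, then $1+4M'/\alpha\ge36(1+4M/\alpha)$. Hence the printed inequalities (3.1), with $M'$ in place of $M$, imply (3.2).

**Theorem 3.3.** *Under the hypotheses of either part of Theorem 3.2, on $\mathcal G$,*
$$\|\hat\Theta-\Theta\|_F\le\frac54K\Big(3+\frac{4M}\alpha\Big)\Big(\frac{\tau(p+q)\log(np)}n\Big)^{1/2}.$$

This implies the bound of [12, Theorem 3.3] when $M\ge\alpha$. It always implies that bound with $M'$ in place of $M$.

## 4 A counterexample

Let $p=n$, $\rho=n^{-1/3}$ and $\Sigma=I+\rho(\mathbf e_1\mathbf e_2^{\mathrm T}+\mathbf e_2\mathbf e_1^{\mathrm T})$, where $\mathbf e_j$ is the $j$-th unit vector. Fix $K_1>4$.

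Here $l_0=1$, and $\alpha=1$ because $\Gamma_{S^cS}=0$. The quantities $K$, $s$, $\kappa_1$ and all eigenvalues of $\Sigma$ tend to 1. Also $\theta_{\min}\sim\beta_{\min}=\rho$ and $\delta=o(\rho)$. So for every fixed $M>0$ and $\tau>1$, all printed hypotheses of [12, Theorems 3.1 and 3.2] hold for large $n$.

**Proposition 4.1.** *In this model, if $\lambda_2\ge2\rho^2$, then $\mathrm P(\hat\theta_{12}=0)\to1$, although $\theta_{12}\neq0$. If $0<\lambda_2\le\rho^2/65$, all signs are correct with probability tending to 1.*

The printed choice $\lambda_2=4M\delta$ eventually exceeds $2\rho^2$. Its success probability therefore tends to 0, whereas the claimed lower bound tends to 1. The proposition also shows that the largest penalty allowed by Theorem 3.2(b) has the right order, namely $\theta_{\min}^2$.

## 5 Summary

The printed theorem cannot be proved, because an edge of size $\theta$ receives a penalty of about $\lambda_2/|\theta|$. Once this is accounted for, sign consistency follows from a standard screening argument and one convexity lemma.

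One case remains conditional. For $4<K_1\le8/(3\alpha)$, Step 1 may retain false edges, and we do not prove the weight bounds (3.3). In that range we assume bounds on the weights, as [12] does throughout.

## Appendix A

Put $H=\hat\Sigma-\Sigma$. The matrix $\Gamma$ represents the map $\Delta\mapsto\Sigma\Delta\Sigma$. So for every $\Delta$ supported on $S$, symmetric or not, the definition of $K$ and (C.3) give
$$|\Delta|_\infty\le K\,|(\Sigma\Delta\Sigma)_S|_\infty,\qquad |(\Sigma\Delta\Sigma)_{S^c}|_\infty\le(1-\alpha)\,|(\Sigma\Delta\Sigma)_S|_\infty. \tag{A.1}$$

When a node $j$ is fixed, write $N=S_j$ and $\bar N=N\cup\{j\}$. For $k\notin\bar N$, put
$$a_k=\Sigma_{NN}^{-1}\Sigma_{Nk},\qquad \xi_k=x_k-\mathbf X_Na_k.$$
The residual $\xi_k$ is uncorrelated with $\mathbf X_N$ and with $\epsilon_j$. By (2.1) and joint normality it is independent of $\mathbf X_{\bar N}$. In particular, $\Sigma_{k\bar N}=a_k^{\mathrm T}\Sigma_{N\bar N}$.

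**Lemma A.1.** *We have $\kappa_1\ge1/(Ks)$, and $\|a_k\|_1\le1-\alpha$ for all $j$ and $k\notin\bar N$.*

*Proof.* If $v$ is supported on $\bar N$, then $\Delta=v\mathbf e_j^{\mathrm T}$ is supported on $S$, and $\Sigma\Delta\Sigma=(\Sigma v)(\Sigma\mathbf e_j)^{\mathrm T}$.

First take $v=\Theta\mathbf e_j$. By symmetry, $K$ is also the $\ell_1$ operator norm of $(\Gamma_{SS})^{-1}$, so $\|\Theta\mathbf e_j\|_1\le K\|\Sigma\mathbf e_j\|_1\le Ks$. Thus $\kappa_1\ge\Lambda_{\min}(\Sigma)\ge1/\|\Theta\|_\infty\ge1/(Ks)$.

Next choose $v$ with $(\Sigma v)_N=\operatorname{sign}(a_k)$ and $(\Sigma v)_j=0$. Then $(\Sigma v)_k=a_k^{\mathrm T}(\Sigma v)_N=\|a_k\|_1$. Since $|\Sigma\mathbf e_j|_\infty=\sigma_{jj}=1$, the matrix $\Sigma\Delta\Sigma$ has $j$-th column $\Sigma v$ and largest absolute entry $|\Sigma v|_\infty$. By (A.1),
$$|(\Sigma v)_l|\le(1-\alpha)|\Sigma v|_\infty\quad\text{for all }l\notin\bar N.$$
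Hence $|\Sigma v|_\infty$ is attained in $\bar N$ and is at most 1. Taking $l=k$ finishes the proof. □

For $t\in\{0,\lambda_1\}$, let $b^t$ minimize $\frac1{2n}\|x_j-\mathbf Xb\|_2^2+t\|b\|_1$ over vectors supported on $N$. The residual $r^t=x_j-\mathbf Xb^t$ is a function of $\mathbf X_{\bar N}$. Comparison with $b=0$ gives $\|r^t\|_2\le\|x_j\|_2$, and optimality gives $|\mathbf X_N^{\mathrm T}r^t|_\infty\le nt$.

Put $\omega=\frac83\sqrt{\log p/n}$. Let $\mathcal G$ be the event that $|H|_\infty\le3\delta$ and, for all $j$ and both values of $t$,
$$|\epsilon_j^{\mathrm T}x_k|\le n\omega\quad(k\in N),\qquad |\xi_k^{\mathrm T}r^t|\le n\omega\quad(k\notin\bar N).$$

**Lemma A.2.** *If $\delta\le1/108$, then $\mathrm P(\mathcal G)\ge1-p^{1-\tau}-p^{-1}$.*

*Proof.* For $j<k$, let $U_\pm=\|x_j\pm x_k\|_2^2/\{2n(1\pm\sigma_{jk})\}$. Then
$$H_{jk}=\tfrac12(1+\sigma_{jk})(U_+-1)-\tfrac12(1-\sigma_{jk})(U_--1).$$
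Together with the $\hat\sigma_{jj}$, these are $p^2$ variables distributed as $\chi_n^2/n$. By [3, Lemma 1], each such variable $U$ satisfies $\mathrm P(|U-1|>2\sqrt z+2z)\le2e^{-nz}$ for $z>0$. Take $z=2\delta^2$, so that $2\sqrt z+2z\le3\delta$. This gives
$$\mathrm P(|H|_\infty>3\delta)\le2p^2(np)^{-2\tau}\le p^{1-\tau}.$$

There are at most $2p^2$ remaining inner products. Each has the form $g^{\mathrm T}y$, where $g\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le1$ is independent of $y$. When $|H|_\infty\le3\delta$ we have $\|y\|_2^2\le37n/36$. Conditioning on $y$,
$$\mathrm P\big(|g^{\mathrm T}y|>n\omega,\ \|y\|_2^2\le\tfrac{37}{36}n\big)\le\mathrm P\big(|\mathcal N(0,1)|>\sqrt{6\log p}\,\big)\le\tfrac12p^{-3},$$
where we used $\mathrm P(|\mathcal N(0,1)|>z)\le e^{-z^2/2}/z$. A union bound finishes the proof. □

*Proof of Theorem 3.1.* Work on $\mathcal G$ and fix $j$. Since $x_k=\mathbf X_Na_k+\xi_k$, Lemma A.1 gives
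$$|x_k^{\mathrm T}r^t|/n\le(1-\alpha)t+\omega\qquad(k\notin\bar N). \tag{A.2}$$
It also gives $108\,l_0\delta\le\kappa_1$. So whenever $\|v_{N^c}\|_1\le3\|v_N\|_1$,
$$v^{\mathrm T}\hat\Sigma v\ge v^{\mathrm T}\Sigma v-3\delta\|v\|_1^2\ge(\kappa_1-48l_0\delta)\|v_N\|_2^2\ge\tfrac59\kappa_1\|v_N\|_2^2. \tag{A.3}$$

Let $\beta$ and $\hat\beta$ be the true and estimated coefficient vectors of node $j$, with $j$-th coordinate zero. Put $u=\hat\beta-b^0$ and $v=b^0-\beta$, so that $\mathbf Xu=r^0-(x_j-\mathbf X\hat\beta)$ and $\mathbf Xv=\epsilon_j-r^0$. We have $\mathbf X_N^{\mathrm T}r^0=0$ and $\omega\le\frac23\lambda_1$. The LASSO optimality conditions and (A.2) with $t=0$ yield
$$u^{\mathrm T}\hat\Sigma u\le\omega\|u_{N^c}\|_1+\lambda_1\big(\|u_N\|_1-\|u_{N^c}\|_1\big)\le\lambda_1\big(\|u_N\|_1-\tfrac13\|u_{N^c}\|_1\big).$$
The left side is nonnegative, so (A.3) applies to $u$. It also applies to $v$, which is supported on $N$ and satisfies $v^{\mathrm T}\hat\Sigma v=v^{\mathrm T}\mathbf X^{\mathrm T}\epsilon_j/n\le\frac23\lambda_1\|v\|_1$. Therefore
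$$\|(\hat\beta-\beta)_N\|_2\le\|u_N\|_2+\|v\|_2\le\frac9{5\kappa_1}\Big(1+\frac23\Big)\sqrt{l_0}\,\lambda_1<\beta_{\min}.$$
This proves $E\subseteq\hat A$.

If $K_1>8/(3\alpha)$, then $\omega<\alpha\lambda_1$, and (A.2) gives $|x_k^{\mathrm T}r^{\lambda_1}|/n<\lambda_1$ for $k\notin\bar N$. So $b^{\lambda_1}$ solves the LASSO of Step 1. All solutions have the same residual, by strict convexity of the squared norm. The strict inequality then forces every solution to vanish outside $N$. Hence $\hat A=E$. □

The next lemma is the whole analysis of Step 2.

**Lemma A.3.** *Let $A\supseteq E$ be a symmetric set of off-diagonal pairs, carrying symmetric penalties $\nu_e\ge0$. Let $h>0$, $\mu\ge0$ and $\eta=h+\mu$. Suppose*
$$|H|_\infty\le h,\qquad36Ksl_0\eta\le1,\qquad \nu_e\le\mu\ \text{ on }E,\qquad \nu_e\ge\max\{2\mu,4h/\alpha\}\ \text{ on }A\setminus E.$$
*Then $f(T)=-\log\det T+\operatorname{tr}(\hat\Sigma T)+\sum_{e\in A}\nu_e|T_e|$ has a unique minimizer $T$ in $\mathcal M_A$. It is supported on $S$, and $|T-\Theta|_\infty\le\frac54K\eta$.*

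*Proof.* Let $V$ be the space of symmetric matrices supported on $S$, with the trace inner product. By (A.1), the map $\Delta\mapsto(\Sigma\Delta\Sigma)_S$ is a linear bijection of $V$. So
$$\mathcal B=\{\Delta\in V:|(\Sigma\Delta\Sigma)_S|_\infty\le2\eta\}$$
is compact and convex. For $\Delta\in\mathcal B$, (A.1) gives
$$|\Sigma\Delta\Sigma|_\infty\le2\eta,\qquad\|\Sigma\Delta\|_\infty\le s(l_0+1)\cdot2K\eta\le\tfrac19.$$
The matrix $\Sigma^{1/2}\Delta\Sigma^{1/2}$ has the same eigenvalues as $\Sigma\Delta$, so $\Theta+\Delta\succ0$. Put $R=(\Theta+\Delta)^{-1}-\Sigma+\Sigma\Delta\Sigma$. Multiplying on the left by $I+\Sigma\Delta$ shows that $R=\Sigma\Delta(\Sigma\Delta\Sigma-R)$. Thus $|R|_\infty\le\frac19(2\eta+|R|_\infty)$, that is,
$$|R|_\infty\le\eta/4.$$

Now let $\Delta$ minimize $f(\Theta+\cdot)$ over $\mathcal B$, and put $T=\Theta+\Delta$. This function is convex and finite on a neighborhood of $\mathcal B$ in $V$. By the first-order condition for a constrained minimum [10, Theorem 27.4], it has a subgradient $G\in V$ at $\Delta$ with $\langle G,\Delta'-\Delta\rangle\ge0$ for all $\Delta'\in\mathcal B$. Explicitly,
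$$G=(\hat\Sigma-T^{-1}+Z)_S=(\Sigma\Delta\Sigma)_S-(R-H-Z)_S,$$
where $Z$ is a subgradient of the penalty, so $|Z|_\infty\le\mu$.

Define $\Delta'\in V$ by $(\Sigma\Delta'\Sigma)_S=(R-H-Z)_S$. These entries are at most $\frac54\eta$ in absolute value, so $\Delta'\in\mathcal B$. Since $G=(\Sigma(\Delta-\Delta')\Sigma)_S$,
$$0\le\langle G,\Delta'-\Delta\rangle=-\|\Sigma^{1/2}(\Delta-\Delta')\Sigma^{1/2}\|_F^2.$$
Hence $\Delta=\Delta'$ and $G=0$. In particular $|(\Sigma\Delta\Sigma)_S|_\infty\le\frac54\eta$, and (A.1) gives $|\Delta|_\infty\le\frac54K\eta$.

Finally, let $e\in A\setminus E$. Then $h\le\alpha\nu_e/4$ and $\eta\le(2+\alpha)\nu_e/4$, so (A.1) gives
$$|(\hat\Sigma-T^{-1})_e|=|(H+\Sigma\Delta\Sigma-R)_e|\le h+\Big(\frac32-\alpha\Big)\eta\le\frac{3+\alpha/2-\alpha^2}4\,\nu_e\le\nu_e.$$
Together with $G=0$, these are the optimality conditions for $f$ on $\mathcal M_A$. Strict convexity gives uniqueness. □

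*Proof of Theorem 3.2.* Work on $\mathcal G$ and take $h=3\delta$.

(a) Let $A$ be $\hat A$ with the pairs of infinite weight removed. It contains $E$, by Theorem 3.1 and (3.3). Put $\nu_e=\lambda_2w_e$ and $\mu=\lambda_2M_1=4M\delta/\alpha$. By (3.3), $\nu_e\le\mu$ on $E$ and $\nu_e\ge\max\{3\mu,4h/\alpha\}$ on $A\setminus E$. By (3.2), $36Ksl_0(h+\mu)\le1$. Lemma A.3 now shows that $\hat\Theta$ exists, is unique, vanishes outside $S$, and satisfies
$$|\hat\Theta-\Theta|_\infty\le\frac54K\Big(3+\frac{4M}\alpha\Big)\delta<\theta_{\min}. \tag{A.4}$$
So all signs agree.

(b) By Theorem 3.1, $\hat A=E$, and the second condition in (3.3) is vacuous. Apply Lemma A.3 with $A=E$, $\mu=0$ and all penalties zero. It shows that $\widetilde\Theta$ exists and that $|\widetilde\Theta-\Theta|_\infty\le\frac{15}4K\delta<\frac{15}{16}\theta_{\min}$. Hence $|\widetilde\theta_e|>\theta_{\min}/16\ge1/M_1$ on $E$. □

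*Proof of Theorem 3.3.* The matrix $\hat\Theta-\Theta$ has at most $p+q$ nonzero entries, and each is bounded as in (A.4). □

*Proof of Proposition 4.1.* Theorem 3.1 applies for large $n$. So with probability tending to 1, $\hat A=\{(1,2),(2,1)\}$ and $|H|_\infty\le3\delta=o(\rho)$. The leading $2\times2$ block of $\widetilde\Theta$ is then the inverse of that of $\hat\Sigma$, and
$$|\hat\sigma_{12}\widetilde\theta_{12}|=\frac{\hat\sigma_{12}^2}{\hat\sigma_{11}\hat\sigma_{22}-\hat\sigma_{12}^2}=(1+o(1))\rho^2.$$
If $\lambda_2\ge2\rho^2$, this gives $|\hat\sigma_{12}|\le\lambda_2w_{12}$. That is the optimality condition for $\operatorname{diag}(1/\hat\sigma_{jj})$ in Step 2, so $\hat\theta_{12}=0$.

If $0<\lambda_2\le\rho^2/65$, take $M_1=16/\theta_{\min}$ and $M_2=\lambda_2/(4\delta)$. Then $4M\delta=\lambda_2M_1\le16\rho/65$, so (3.2) holds for large $n$, and Theorem 3.2(b) applies. □
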